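# On Large Time-Varying VAR Models without Sparsity: Impulse Response Inference and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many variables can a time-varying vector autoregression (VAR) contain before its impulse responses become harder to estimate than in a small model? We answer this question for uniformly stable models with a fixed lag order, a well-conditioned innovation covariance, independent structural shocks with more than four moments, and coefficient matrices with $s\ge2$ derivatives bounded in spectral norm. No sparsity is imposed. Consider a single structural response at a fixed horizon and an interior date, identified by short-run or long-run recursive restrictions. With $d$ variables and $T$ observations, its worst-case estimation error has the fixed-dimension order $T^{-s/(2s+1)}$ if and only if $d=O(T/(\log T)^{1+1/s})$. The dimension may therefore far exceed the number of observations in the usual kernel window. When $d$ is of smaller order than this threshold, our estimator has the same leading stochastic term as in fixed dimension. With undersmoothing and a nondegenerate variance, it gives normal confidence intervals and a test of equality of responses across dates.

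**Keywords:** High-Dimensional Time Series; Time-Varying Impulse Response; Higher-Order Bias Correction; Minimax Rate

**JEL Classification:** C14, C32, C55

## 1 Introduction

Time-varying VAR models are a main tool for asking whether the transmission of economic shocks has changed (Primiceri, 2005). Yan, Gao and Peng (2021) give a frequentist theory for smoothly varying coefficients; see also Gao, Peng and Yan (2024). Their local linear estimators of structural impulse responses converge at the rate $T^{-2/5}$ and are asymptotically normal. The number of variables $d$ and the lag order $p$ are fixed, and they name the growth of these two quantities as their first open problem. The dimension matters for their application, because the price puzzle they find in a three-variable system is often attributed to omitted variables (Sims, 1992; Bernanke, Boivin and Eliasz, 2005).

The obstacle is the local sample size. An estimator with bandwidth $h$ uses about $Th$ observations, and the optimal bandwidth gives $Th\asymp T^{4/5}$. The local linear estimator does not exist once $dp>Th$. Widening the window restores existence at the cost of smoothing bias.

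One strand of the literature adds structure. Koop and Korobilis (2013) use Bayesian shrinkage. Ding, Qiu and Chen (2017) and Chen, Li, Li and Linton (2025) assume sparse transition matrices. Bodelet, La Vecchia, Lederer and Chén (2026) obtain normal inference on individual coefficients under local sparsity. Sparsity is, however, doubtful for economic data (Giannone, Lenza and Primiceri, 2021).

A second strand estimates smooth functionals of an unstructured parameter from i.i.d. data by higher-order bias correction. The closest work is Koltchinskii and Li (2023), who estimate the factors of a Taylor expansion on separate subsamples; see also Chang and Kuchibhotla (2026). Applying such methods within a kernel window does not remove the obstacle. We prove that, when $d\le T$, no estimator based on $o(d)$ prespecified dates attains the fixed-dimension rate.

This paper shows that the local sample size is nevertheless not the true limit. We use the sample-split Taylor expansion of Koltchinskii and Li, but give each factor its own bandwidth and restrict only the *product* of the bandwidths. Index sets of this shape are the hyperbolic crosses of Smolyak (1963). They also appear in the higher-order estimators of Robins et al. (2017). Here they ensure that a noisy, narrow-window factor is multiplied only by wide-window factors.

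We make three contributions, all for fixed $p$, a fixed horizon, and the stability, smoothness and independence conditions in Assumptions 1 and 2.

1. We construct a polynomial-time estimator of a structural response that attains the rate $T^{-s/(2s+1)}$ whenever $d=O(T/(\log T)^{1+1/s})$. For two derivatives, the range is $d=O(T/(\log T)^{3/2})$.
2. We show that this range cannot be enlarged by any diverging factor. In particular, the power of the logarithm is exact.
3. For $d=o(T/(\log T)^{1+1/s})$, we show that the estimator has the fixed-dimension influence function. Under undersmoothing and a nondegenerate variance, this gives feasible confidence intervals and a stability test.

Section 2 presents the model, the estimator and the main theorems. Section 3 gives the test, and Section 4 concludes. Appendix A proves the main results from lemmas that are stated and proved in Appendix B.

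We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for a standard basis vector, and $g^{(k)}$ for the $k$th derivative of $g$. The positive constants $C$ and $c$ may change between appearances. They depend only on the kernel and on the fixed quantities $p,s,\delta,L,j_0,\tau$ below, and never on $d$ or $T$.

## 2 The Large Time-Varying VAR($p$) Model

We observe $x_{-p+1},\dots,x_T\in\mathbb R^d$ from the causal solution of

$$
x_t=a(\tau_t)+\sum_{i=1}^pA_i(\tau_t)x_{t-i}+\omega(\tau_t)\epsilon_t,\qquad \tau_t=t/T. \tag{2.1}
$$

For negative arguments, the coefficient functions keep their values at zero. Let $A=[A_1,\dots,A_p]$, let $\Phi$ be its companion matrix, and put

$$
J=[I_d,0],\qquad \Psi_j=J\Phi^jJ^\top,\qquad B_j=\Psi_j\omega,\qquad \Omega=\omega\omega^\top .
$$

Set $\Pi=I_d$ under short-run restrictions, and $\Pi=(I_d-\sum_iA_i)^{-1}$ under long-run restrictions. The integers $p\ge1$ and $s\ge2$ and the numbers $L\ge1$ and $\delta>4$ are fixed.

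**Assumption 1.** For all $u\in[0,1]$:

1. $\|\Phi(u)^k\|\le Le^{-k/L}$ for all $k\ge0$.
2. The functions $a,A,\omega$ are $s$ times continuously differentiable. For $0\le k\le s$, they satisfy $\|a^{(k)}(u)\|\le L\sqrt d$, $\|A^{(k)}(u)\|\le L$ and $\|\omega^{(k)}(u)\|\le L$.
3. $\Omega(u)\succeq I_d/L$, and $\Pi(u)\omega(u)$ is lower triangular with a positive diagonal.

**Assumption 2.** The vectors $\epsilon_t$ are i.i.d. Their coordinates are independent, with mean zero, variance one and $E|\epsilon_{it}|^\delta\le L$.

Let $\mathcal M_d$ be the class of models satisfying both assumptions. Assumption 1 is a dimension-free version of the first assumption of Yan, Gao and Peng (2021). Every entry of $A$ may be nonzero and time-varying, and every series may have its own trend. Assumption 2 keeps their moment order, but strengthens their martingale difference condition to independence.

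Fix a date $\tau\in(0,1)$ and a horizon $j_0\ge0$. Our target is

$$
\theta(\tau)=b^\top B_{j_0}(\tau)e_{i_0}, \tag{2.2}
$$

where the unit vector $b$ and the shock index $i_0$ are given and may depend on $T$.

We first express $\theta(\tau)$ through a covariance matrix. Let $\tilde x_t(u)$ be the centred stationary VAR with coefficients frozen at $u$. Put

$$
\tilde w_t(u)=(\tilde x_t(u)^\top,\dots,\tilde x_{t-p}(u)^\top)^\top,\qquad \Gamma(u)=\operatorname{Var}(\tilde w_t(u)).
$$

For a symmetric matrix $G$ of order $d(p+1)$ with upper-left $d\times d$ block $G_{11}$, define

$$
A[G]=G_{12}G_{22}^{-1},\qquad \Omega[G]=G_{11}-G_{12}G_{22}^{-1}G_{21}.
$$

These equal $A(u)$ and $\Omega(u)$ at $G=\Gamma(u)$. Let $S$ contain the first $i_0$ columns of $I_d$. With $\Psi_{j_0}$, $\Pi$ and $\Omega$ computed from $G$, set $\Upsilon=S(S^\top\Pi\Omega\Pi^\top S)^{-1}S^\top$ and

$$
F_1(G)=b^\top\Psi_{j_0}\Omega\Pi^\top\Upsilon e_{i_0},\qquad F_2(G)=e_{i_0}^\top\Upsilon e_{i_0},\qquad \Theta(G)=\frac{F_1(G)}{\sqrt{F_2(G)}}.
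$$

**Proposition 2.1.** *Under Assumptions 1 and 2, $\theta(\tau)=\Theta(\Gamma(\tau))$ and $c\le F_2(\Gamma(\tau))\le C$. For $\|G-\Gamma(\tau)\|\le c$, each $F\in\{F_1,F_2\}$ can be written as*

$$
F(G)=\alpha^\top N(G)^{-1}\beta,\qquad N(G)=N_0+\Lambda(G),\qquad \Lambda(G)=\sum_\iota P_\iota GQ_\iota, \tag{2.3}
$$

*with $\|N(G)^{-1}\|\le C$. The sum has at most $C$ terms, and $N$ has order at most $Cd$. The quantities $\alpha,\beta,N_0,P_\iota,Q_\iota$ are known and have norm at most $C$.*

The proof constructs (2.3) by the standard linearization of matrix rational functions (see Helton, Mai and Speicher, 2018).

### 2.1 Estimation

**Assumption 3.** The kernel $K$ is a symmetric density that is Lipschitz on $\mathbb R$ and supported on $[-1,1]$. The bandwidth satisfies $Th^{2s}\ge1$ and $Th^{2s+1}=O(1)$.

Choose a constant $c_0>0$, and let $M$ be the largest integer with $2^Mh\le c_0(\log T)^{-1/s}$. Put

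$$
H=2^Mh,\qquad h_l=2^{-l}H\ \ (0\le l\le M),\qquad m=\lceil\sqrt T\rceil,\qquad k_T=\lceil\log T\rceil .
$$

The bandwidths thus run from $H$, which shrinks logarithmically, down to $h$.

*Step 1: detrending.* Let $y_t=x_t-(2m+1)^{-1}\sum_{|i|\le m}x_{t+i}$ and $w_t=(y_t^\top,\dots,y_{t-p}^\top)^\top$.

*Step 2: a pilot estimator.* Let $\hat\Gamma_0$ be the average of $w_tw_t^\top$ over $\mathcal T_0=\{t:2H\le\tau-\tau_t\le3H\}$.

*Step 3: local covariances.* Define folds of interlaced blocks by $\mathcal T_{1,1}=\mathbb Z$ and

$$
\mathcal T_{k,i}=\{t:\lfloor t/(3m)\rfloor\equiv2i\ (\mathrm{mod}\ 2k)\},\qquad 2\le k\le k_T,\quad1\le i\le k.
$$

With $u_t=(\tau_t-\tau)/h_l$ and $\pi(u)=(1,u,\dots,u^{s-1})^\top$, the local polynomial weights on a fold are

$$
\kappa_t^{k,i,l}=1\{t\in\mathcal T_{k,i}\}K(u_t)\,e_1^\top\Big(\sum_{t'\in\mathcal T_{k,i}}K(u_{t'})\pi(u_{t'})\pi(u_{t'})^\top\Big)^{-1}\pi(u_t).
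$$

Set $\hat\Gamma_{k,i,l}=\sum_t\kappa_t^{k,i,l}w_tw_t^\top$ for $0\le l\le M$, and $\hat\Gamma_{k,i,-1}=\hat\Gamma_0$.

*Step 4: combining bandwidths.* For $F\in\{F_1,F_2\}$, let

$$
R=N(\hat\Gamma_0)^{-1},\qquad X_{k,i,l}=-R\Lambda(\hat\Gamma_{k,i,l}-\hat\Gamma_{k,i,l-1}),
$$

and define

$$
\hat F=\alpha^\top R\beta+\sum_{k=1}^{k_T}\ \sum_{\substack{l_1,\dots,l_k\ge0\\ l_1+\dots+l_k\le M}}\alpha^\top X_{k,1,l_1}\cdots X_{k,k,l_k}R\beta . \tag{2.4}
$$

The estimator is $\hat\theta(\tau)=\hat F_1/\hat F_2^{1/2}$, set to zero when undefined. Given the matrices $X_{k,i,l}$, a recursion on $l_1+\dots+l_k$ evaluates (2.4) with $O(\log^4T)$ matrix-vector products.

The following heuristic explains the construction. A product of $k$ increments has mean of order $(h_{l_1}\cdots h_{l_k})^s$ and variance of order $d^{k-1}/(T^kh_{l_1}\cdots h_{l_k})$. Both depend on the bandwidths only through their product, so the product is what should be truncated. Each additional factor can be placed at about $\log T$ levels. Controlling the bias then requires $H^s\log T\lesssim1$, and controlling the variance requires $d\log T\lesssim TH$. The two requirements are compatible when

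$$
\lambda_T:=\frac{d(\log T)^{1+1/s}}{T}
$$

is bounded.

### 2.2 On Impulse Responses

Let $\dot\Theta_G(\cdot)$ be the derivative of $\Theta$ at $G$. Write $\kappa_t=\kappa_t^{1,1,M}$ for the ordinary local polynomial weights with bandwidth $h$. Define

$$
\psi_t=\dot\Theta_{\Gamma(\tau)}\big(\tilde w_t(\tau)\tilde w_t(\tau)^\top-\Gamma(\tau)\big),\qquad
\hat\psi_t=\dot\Theta_{\hat\Gamma_0}(w_tw_t^\top-\hat\Gamma_0),\qquad
\widehat{\rm se}^2(\tau)=\sum_t\kappa_t^2\hat\psi_t^2 .
$$

**Theorem 2.1.** *Let Assumptions 1–3 hold along an arbitrary sequence of models and targets.*

1. *There is a constant $c_1>0$, not depending on $c_0$, such that if $\lambda_T\le c_0c_1$ for all large $T$, then*
$$
\hat\theta(\tau)-\theta(\tau)=O_P((Th)^{-1/2}).
$$
2. *If $\lambda_T\to0$, then for every choice of $c_0$,*
$$
\hat\theta(\tau)-\theta(\tau)=\sum_t\kappa_t\psi_t+O_P(h^s)+o_P((Th)^{-1/2}).
$$
3. *If $\lambda_T\to0$, $Th^{2s+1}\to0$ and $\liminf_TE\psi_t^2>0$, then*
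$$
\frac{\hat\theta(\tau)-\theta(\tau)}{\widehat{\rm se}(\tau)}\to_DN(0,1).
$$

Because the sequence is arbitrary, parts 1 and 2 are uniform over $\mathcal M_d$. Part 3 is uniform over models with $E\psi_t^2$ bounded away from zero. That condition excludes, for example, responses that identification fixes at zero.

Let $\tilde\eta_t=\omega(\tau)\epsilon_t$, and let $\tilde z_{t-1}$ be the last $dp$ coordinates of $\tilde w_t(\tau)$. The proof shows that $\psi_t$ is the derivative of $\theta$ with respect to $(A,\Omega)$, applied to

$$
\big(\tilde\eta_t\tilde z_{t-1}^\top\Gamma_{22}(\tau)^{-1},\ \ \tilde\eta_t\tilde\eta_t^\top-\Omega(\tau)\big). \tag{2.5}
$$

This is the influence function behind Theorems 2.1 and 2.2 of Yan, Gao and Peng (2021). Hence, when $\lambda_T\to0$, the growing dimension does not inflate the first-order variance.

### 2.3 The Largest Admissible Dimension

Let $\rho_T=T^{-s/(2s+1)}$.

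**Theorem 2.2.** *Fix $\tau$, $j_0$ and either identification scheme. Let $L\ge L_0$, where $L_0$ depends only on $p,s,\delta$, and take $b=e_d$ and $i_0=d-1$. There are $c>0$ and $T_0$ such that, for $T\ge T_0$, every estimator $\check\theta$ satisfies*

$$
\sup_{\mathcal M_d}\Pr\Big(|\check\theta-\theta(\tau)|\ge c\,\rho_T\,\chi^{s/(2s+1)}\Big)\ge\frac13
$$

*in each of the following cases.*

1. *$d\ge3$ and $\chi=1$.*
2. *$\lambda_T\ge1$ and $\chi=\min\{\lambda_T,(\log T)^{1+1/s}\}$.*
3. *$100\le d\le T$, the estimator uses only the observations at $n$ prespecified dates with $1\le n\le d$, and $\chi=d/n$.*

*The supremum may be restricted to Gaussian models with one lag and no intercept.*

Call the rate $\rho_T$ *attainable* if some estimator has error $O_P(\rho_T)$ uniformly over $\mathcal M_d$ and over the choice of $(b,i_0)$.

**Corollary 2.1.** *Let $L\ge L_0$ and $d\ge3$. For each interior date, fixed horizon and identification scheme, the rate $T^{-s/(2s+1)}$ is attainable if and only if*

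$$
d=O\Big(\frac{T}{(\log T)^{1+1/s}}\Big).
$$

*No faster rate is attainable.*

Part 3 of Theorem 2.2 shows that observations far from $\tau$ are necessary. If $d\le T$ and $d/(Th)\to\infty$, no procedure confined to a window of width $O(h)$ attains $\rho_T$.

## 3 Testing for Parameter Stability

Applied studies often compare the response to a shock at a few dates. Fix distinct $\tau^{(1)},\dots,\tau^{(n)}\in(0,1)$ with $n\ge2$, and consider

$$
\mathbb H_0:\ \theta(\tau^{(1)})=\dots=\theta(\tau^{(n)}).
$$

All other features of the model may vary under the null. Define

$$
\mathcal W_T=\min_{z\in\mathbb R}\sum_{i=1}^n\frac{(\hat\theta(\tau^{(i)})-z)^2}{\widehat{\rm se}^2(\tau^{(i)})}.
$$

**Corollary 3.1.** *Let the conditions of Theorem 2.1(3) hold at each date. Under $\mathbb H_0$, $\mathcal W_T\to_D\chi^2_{n-1}$. If $\sqrt{Th}\max_{i,j}|\theta(\tau^{(i)})-\theta(\tau^{(j)})|\to\infty$, then $\mathcal W_T\to_P\infty$.*

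## 4 Conclusions and Discussion

In the class $\mathcal M_d$, the dimension at which time-varying impulse responses become harder to estimate is $T/(\log T)^{1+1/s}$. This is within a logarithmic factor of the full sample size. For dimensions of smaller order, the fixed-dimension normal approximation remains available without sparsity.

Several questions remain. The lag order and the horizon are fixed here, and $s$ is treated as known. The spectral norm bounds exclude unit roots and strong common factors. Above the threshold we prove a lower bound, but do not determine the exact rate. Finally, the results are asymptotic, and we have not studied the finite-sample behaviour of (2.4).

## Appendix A

### A.1 Notations and Mathematical Symbols

Write $\Gamma=\Gamma(\tau)$ and $\tilde w_t=\tilde w_t(\tau)$. Throughout, $T$ is sufficiently large, and $w_t$ is considered only for $|\tau_t-\tau|\le3H$. The constants $C,c$ do not depend on $c_0$, although the required size of $T$ may.

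For the constant $\varrho\in(0,1)$ of Lemma B.1, let

$$
\gamma_j=\varrho^j1\{j\ge0\},\qquad\bar\gamma_j=\frac1{2m+1}\sum_{|i|\le m}\gamma_{j+i}.
$$

Then $\sum_j(\gamma_j+\bar\gamma_j)\le C$ and $\max_j\bar\gamma_j\le C/m$. We use the moving average representations

$$
w_t=Ew_t+\sum_{j\ge-m}U_{t,j}\epsilon_{t-j},\qquad\tilde w_t(u)=\sum_{j\ge0}U_j(u)\epsilon_{t-j}.
$$

The *truncated* version of $w_t$ sets $U_{t,j}=0$ for $j>2m$. It depends only on $\epsilon_{t-2m},\dots,\epsilon_{t+m}$. For a given $k$, dates in different folds are more than $3m$ apart. The pilot sample is also more than $3m$ away from every date with a nonzero weight. After truncation, the pilot sample and the $k$ folds are therefore independent.

For the truncated data, let $E_0$ denote expectation given $\hat\Gamma_0$, and put

$$
r=\|\hat\Gamma_0-\Gamma\|,\qquad\bar X_{k,i,l}=E_0X_{k,i,l},\qquad\Xi_{k,i,l}=X_{k,i,l}-\bar X_{k,i,l}.
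$$

### A.2 Proofs of the Main Results

**Proof of Proposition 2.1.** Let $B=\Pi\omega$, evaluated at $\tau$, and let $B_*=S^\top BS$. Since $B$ is lower triangular, $B^\top S=SB_*^\top$ and $B_*^{-1}S^\top e_{i_0}=S^\top e_{i_0}/B_{i_0i_0}$. Hence $S^\top BB^\top S=B_*B_*^\top$, and

$$
B^\top\Upsilon e_{i_0}=e_{i_0}/B_{i_0i_0},\qquad F_2(\Gamma)=B_{i_0i_0}^{-2}.
$$

As $\Omega\Pi^\top=\omega B^\top$, this gives $\Theta(\Gamma)=\theta(\tau)$.

Assumption 1 bounds $\|\Pi\|$ and $\|\Pi^{-1}\|$; in the long-run case, use $\Pi=\sum_j\Psi_j$. The eigenvalues of $S^\top\Pi\Omega\Pi^\top S$ thus lie in $[c,C]$, and so does $F_2(\Gamma)$. Together with Lemma B.1(1), this shows that every inverse in the definition of $F$ is bounded at $\Gamma$, and hence for $\|G-\Gamma\|\le c$.

Consider matrix functions $UN(G)^{-1}V$, with $N$ affine as in (2.3) and $U,V$ constant. An affine function $\mathsf A(G)$ has this form, because it is the upper-right block of
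$$\begin{pmatrix}I&-\mathsf A(G)\\0&I\end{pmatrix}^{-1}.$$
Sums are represented by block diagonal matrices. Transposes keep the form because $G$ is symmetric. Products and inverses are given by

$$
U_1N_1^{-1}V_1U_2N_2^{-1}V_2=\begin{pmatrix}U_1&0\end{pmatrix}\begin{pmatrix}N_1&-V_1U_2\\0&N_2\end{pmatrix}^{-1}\begin{pmatrix}0\\V_2\end{pmatrix},
$$

$$
(UN^{-1}V)^{-1}=-\begin{pmatrix}0&I\end{pmatrix}\begin{pmatrix}N&V\\U&0\end{pmatrix}^{-1}\begin{pmatrix}0\\I\end{pmatrix}.
$$

By the block inversion formula, each operation preserves boundedness of all the matrices and inverses involved. For the last operation this uses the boundedness of $(UN^{-1}V)^{-1}$, shown above. The number of operations needed to form $F_1$ and $F_2$ depends only on $p$ and $j_0$. ∎

**Proof of Theorem 2.1.** In all three parts, $d\le T$ and $d/(TH)\to0$. Fix $F\in\{F_1,F_2\}$.

*Step 1: truncation.* Lemma B.1 and Markov's inequality show that, with probability tending to one, every $w_t$ has norm at most $T^2$ and truncation changes it by at most $T^2\varrho^m$. By Lemma B.4, both versions of the pilot then lie in the neighbourhood of Proposition 2.1, again with probability tending to one.

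On this event, each $X_{k,i,l}$ has norm at most $CT^4$ and changes by at most $CT^8\varrho^m$. There are at most $k_T(M+1)^{k_T}$ products in (2.4), and $M\le C\log T$. Truncation therefore changes $\hat F$ by at most $\exp(C\log^2T)\varrho^m=o(1/T)$. The same bound applies to each $\hat\psi_t$.

From now on we use the truncated data. We work on the event that $r$ is below a small constant, which has probability tending to one.

*Step 2: conditional bias.* Let $Y=-R\Lambda(\Gamma-\hat\Gamma_0)$, so that $\|Y\|\le Cr\le1/e$. Since $N(\Gamma)=R^{-1}(I-Y)$,

$$
\Big|F(\Gamma)-\sum_{k=0}^{k_T}\alpha^\top Y^kR\beta\Big|\le C/T. \tag{A.1}
$$

Define one more level by $\bar X_{k,i,M+1}=-R\Lambda(\Gamma-E\hat\Gamma_{k,i,M})$. Then $\sum_{l=0}^{M+1}\bar X_{k,i,l}=Y$ for all $k,i$. By Lemma B.3,

$$
\|\bar X_{k,i,0}\|\le C(r+H^s)\le\tfrac12,\qquad\|\bar X_{k,i,l}\|\le\vartheta2^{-sl}\quad(1\le l\le M+1), \tag{A.2}
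$$

where $\vartheta=CH^s$.

By independence of the folds, $E_0\hat F$ is (2.4) with $\bar X$ in place of $X$. Its difference from the sum in (A.1) consists exactly of the products with $l_1+\dots+l_k>M$.

Consider all sequences of levels, of any length, that have sum $n$ and exactly $q$ nonzero entries. The nonzero entries can be chosen in $\binom{n-1}{q-1}$ ways. The zeros fill $q+1$ gaps, and by (A.2) each gap contributes a factor of at most $\sum_{i\ge0}2^{-i}=2$. The products with sum $n$ therefore have total norm at most

$$
2^{-sn}\sum_{q=1}^n\binom{n-1}{q-1}2^{q+1}\vartheta^q=4\vartheta(1+2\vartheta)^{n-1}2^{-sn}.
$$

Now sum over $n>M$, using $(1+2\vartheta)2^{-s}\le1/2$. Since $\vartheta2^{-sM}=Ch^s$ and $\vartheta M\le Cc_0^s$,

$$
|E_0\hat F-F(\Gamma)|\le Ch^s\exp(Cc_0^s)+C/T. \tag{A.3}
$$

*Step 3: terms of order at least two.* Let $S_k$ be the order-$k$ term of (2.4), and substitute $X=\bar X+\Xi$ in each factor. Then $S_k-E_0S_k$ is a sum over the nonempty sets of positions that carry a $\Xi$.

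Fix such a set, of size $q$, and fix the levels at the other $k-q$ positions. The remaining sum over levels has the form in Lemma B.5, multiplied by at most $C$ times the product of the norms of the $\bar X$ factors. By (A.2), $\sum_l\|\bar X_{k,i,l}\|\le\bar r:=C(r+H^s)$. With $\nu=C\lambda_T/c_0$ as in Lemma B.5, Minkowski's inequality gives

$$
\{E_0(S_k-E_0S_k)^2\}^{1/2}\le\frac{Ce^k}{\sqrt{Th}}\sum_{q=1}^k\binom kq\bar r^{\,k-q}\nu^{(q-1)/2}\le\frac{C6^k}{\sqrt{Th}}\max(\bar r,\sqrt\nu)^{k-1}.
$$

Choose $c_1$ so that $\lambda_T\le c_0c_1$ implies $\sqrt\nu\le1/12$. We may also assume $\bar r\le1/12$. Summing the geometric series yields

$$
\Big\{E_0\Big(\sum_{k=2}^{k_T}(S_k-E_0S_k)\Big)^2\Big\}^{1/2}\le\frac{C(\bar r+\sqrt\nu)}{\sqrt{Th}}. \tag{A.4}
$$

*Step 4: the linear term.* The sum defining $S_1$ telescopes, so

$$
S_1-E_0S_1=\sum_t\kappa_t\dot F_{\hat\Gamma_0}(w_tw_t^\top-Ew_tw_t^\top).
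$$

By (2.3),

$$
\dot F_G(\mathcal E)=-\alpha^\top N(G)^{-1}\Lambda(\mathcal E)N(G)^{-1}\beta=\sum_\iota u_\iota(G)^\top\mathcal E\,v_\iota(G), \tag{A.5}
$$

where the vectors $u_\iota(G)$ and $v_\iota(G)$ are bounded and Lipschitz near $\Gamma$. By Lemmas B.2 and B.3, replacing $\dot F_{\hat\Gamma_0}$ with $\dot F_\Gamma$ produces a centred error with conditional variance at most $Cr^2/(Th)$.

For $|\tau_t-\tau|\le h$, Lemma B.1 gives

$$
E\{v^\top(w_t-\tilde w_t)\}^2\le C(h^2+1/m)\|v\|^2. \tag{A.6}
$$

Write $w_tw_t^\top-\tilde w_t\tilde w_t^\top=w_t(w_t-\tilde w_t)^\top+(w_t-\tilde w_t)\tilde w_t^\top$ and apply Lemma B.2 to both terms. Replacing $w_t$ with $\tilde w_t$ then produces a centred error with variance $o(1/(Th))$. Since $r=o_P(1)$,

$$
S_1-E_0S_1=\sum_t\kappa_t\dot F_\Gamma(\tilde w_t\tilde w_t^\top-\Gamma)+o_P((Th)^{-1/2}). \tag{A.7}
$$

The sum on the right is $O_P((Th)^{-1/2})$ by Lemma B.2.

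Combine (A.3), (A.4) and (A.7), and note that $h^s=O((Th)^{-1/2})$. Because $F_2(\Gamma)\ge c$, a Taylor expansion of $\hat F_1/\hat F_2^{1/2}$ proves parts 1 and 2.

*Step 5: normality.* At $\Gamma$, the derivatives of $A[G]$ and $\Omega[G]$ in the direction $\mathcal E$ are

$$
(\mathcal E_{12}-A\mathcal E_{22})\Gamma_{22}^{-1}\qquad\text{and}\qquad[I,-A]\,\mathcal E\,[I,-A]^\top .
$$

For $\mathcal E=\tilde w_t\tilde w_t^\top-\Gamma$, they equal (2.5). Thus $\psi_t$ is, for each $T$, a stationary martingale difference sequence.

By the Marcinkiewicz–Zygmund inequality, the $L^\delta$ norm of an affine function of the shocks is at most $C$ times its $L^2$ norm. The derivative $\dot\Theta_G$ also has the form (A.5). Hence $E|\psi_t|^{\delta/2}\le C$. Likewise, cutting the moving average of $\tilde w_t$ at lag $n$ changes $\psi_t^2$ by at most $C\varrho^n$ in $L^1$.

The resulting squares are $n$-dependent and have bounded moments of order $\delta/4>1$. The weights $\kappa_t^2/\sum_{t'}\kappa_{t'}^2$ are uniformly $O(1/(Th))$, so the weighted weak law of large numbers applies to these squares. Letting $T\to\infty$ and then $n\to\infty$ gives

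$$
\frac{\sum_t\kappa_t^2\psi_t^2}{\sigma_T^2}\to_P1,\qquad\sigma_T^2:=E\psi_0^2\sum_t\kappa_t^2\asymp\frac1{Th}. \tag{A.8}
$$

Moreover, $\sum_tE|\kappa_t\psi_t/\sigma_T|^{\delta/2}\le C(Th)^{1-\delta/4}\to0$, so $\max_t|\kappa_t\psi_t/\sigma_T|\to0$ in $L^2$. The sum of a martingale difference array is asymptotically standard normal if its largest term tends to zero in $L^2$ and its sum of squares tends to one in probability (Hall and Heyde, 1980, Theorem 3.2). Therefore $\sum_t\kappa_t\psi_t/\sigma_T\to_DN(0,1)$.

Finally, let $\psi_t^*=\dot\Theta_\Gamma(w_tw_t^\top-\Gamma)$. For $|\tau_t-\tau|\le h$, (A.5), (A.6) and the moment comparison above give

$$
E_0(\hat\psi_t-\psi_t^*)^2\le Cr^2,\qquad E(\psi_t^*-\psi_t)^2\le C(h^2+1/m).
$$

With (A.8), this shows $\widehat{\rm se}(\tau)/\sigma_T\to_P1$. Since $h^s=o(\sigma_T)$, part 3 follows. ∎

**Proof of Theorem 2.2.**

*Step 1: a submodel.* Let $1\le D\le d-2$. Let $\mathcal G(u)=[g(u),f(u)]$ be a smooth $D\times2$ matrix function that vanishes for $|u-\tau|\ge c_\tau:=\min(\tau,1-\tau)/2$. Take independent i.i.d. sequences $\xi_t\sim N(0,I_2)$ and $\zeta_t\sim N(0,I_D)$, and define

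$$
x_{t-1}^{[1]}=\mathcal G(\tau_t)\xi_t+\zeta_t,\qquad x_t^{[2]}=\tfrac14x_{t-1}^{[2]}+\xi_t. \tag{A.9}
$$

The vector $x_t$ consists of $d-D-2$ independent standard Gaussian white noises, followed by $x_t^{[1]}$ and $x_t^{[2]}$. The white noises play no role, and we omit them.

The pairs $(\xi_t,x_{t-1}^{[1]})$ are independent over $t$. Regressing $\xi_t$ on $x_{t-1}^{[1]}$ shows that $x_t$ is a Gaussian VAR(1) with

$$
A_1=\begin{pmatrix}0&0\\(I_2+\mathcal G^\top\mathcal G)^{-1}\mathcal G^\top&I_2/4\end{pmatrix},\qquad
\Omega(u)=\begin{pmatrix}I_D+(\mathcal G\mathcal G^\top)(u+1/T)&0\\0&(I_2+(\mathcal G^\top\mathcal G)(u))^{-1}\end{pmatrix}.
$$

To check Assumption 1, use the submultiplicative norm $|X|_s=\sum_{k=0}^s\sup_u\|X^{(k)}(u)\|_F/k!$. If $|\mathcal G|_s\le1/8$, a Neumann series gives

$$
|(I_2+\mathcal G^\top\mathcal G)^{-1}\mathcal G^\top|_s\le1/4,\qquad|\Omega-I|_s\le1/16.
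$$

In particular, $\|A_1\|\le1/2$.

Let $\mathcal L$ keep the strictly lower triangle of a matrix and half of its diagonal. The map $X\mapsto\mathcal L(\Omega-I-XX^\top)$ is a contraction of the ball $|X|_s\le1/4$. Its fixed point gives the Cholesky factor $\omega=I+X$. Since $A_1$ is lower triangular, $\omega$ satisfies both identification schemes. The model therefore belongs to $\mathcal M_d$ for $L\ge L_0$.

Computing the last $2\times2$ block of $\omega$ gives, with all functions evaluated at $\tau$,

$$
\theta(\tau)=-\frac{4^{-j_0}f^\top g}{\{(1+\|f\|^2)\det(I_2+\mathcal G^\top\mathcal G)\}^{1/2}}. \tag{A.10}
$$

The denominator lies in $[1,2]$.

*Step 2: two priors.* Take a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\phi_l(u)=\phi(2^l(u-\tau)/c_\tau)$. For an integer $M_*\ge0$ with $2^{M_*}\le T$, a set $\mathcal I\subseteq\{0,\dots,M_*\}$ and a small constant $\varepsilon>0$, let

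$$
g=\varepsilon\sum_{l\in\mathcal I}2^{-sl}\phi_lZ_l,\qquad f=\pm\varepsilon\sum_{l\in\mathcal I}2^{-s(M_*-l)}\phi_{M_*-l}Z_l. \tag{A.11}
$$

In cases 2 and 3, the $Z_l$ are independent $N(0,I_D/D)$ vectors. Each coarse component of $g$ is thus paired with a fine component of $f$, and conversely.

For $k\ge1$, the sets $\{\phi_l^{(k)}\ne0\}$ are disjoint across $l$. Also, $2^{-sl}|\phi_l^{(k)}|\le C$ for $k\le s$. Hence $|\mathcal G|_s\le C\varepsilon\le1/8$ whenever $\max_l\|Z_l\|\le2$.

Let $\mathbb P_\pm$ be the laws of the data used by the estimator under the two signs. Suppose that the following two conditions hold for some $\Delta>0$.

- (a) The Kullback–Leibler divergence ${\rm KL}$ between $\mathbb P_+$ and $\mathbb P_-$ is at most $1/50$.
- (b) With prior probability at least $0.9$, both $\max_l\|Z_l\|\le2$ and $\pm f(\tau)^\top g(\tau)\ge\Delta$.

By Pinsker's inequality, the total variation distance is at most $0.1$. The test based on the sign of $\check\theta$ therefore errs with probability at least $0.45$ under one of the two laws. By (A.10) and (b),

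$$
\sup_{\mathcal M_d}\Pr\big(|\check\theta-\theta(\tau)|\ge4^{-j_0}\Delta/2\big)\ge0.45-0.1>1/3.
$$

This is the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). It remains to verify (a) and (b).

*Step 3: the divergence for Gaussian $Z_l$.* Revealing the whole sequence $\xi$ can only increase ${\rm KL}$, and the law of $\xi$ does not depend on the sign. Given $\xi$, the $D$ coordinate series of $x^{[1]}$ are independent $N(0,V_\pm)$ vectors with $V_\pm\succeq I$. Index the observation $x_{t-1}^{[1]}$ by $t$. Then

$$
(V_+-V_-)_{tt'}=\frac{2\varepsilon^22^{-sM_*}}D\big(\xi_{1t}\xi_{2t'}\mathsf k_{tt'}+\xi_{2t}\xi_{1t'}\mathsf k_{t't}\big),\qquad\mathsf k_{tt'}=\sum_{l\in\mathcal I}\phi_l(\tau_t)\phi_{M_*-l}(\tau_{t'}).
$$

The two directed divergences between $N(0,V_+)$ and $N(0,V_-)$ add up to

$$
\tfrac12\operatorname{tr}\{V_-^{-1}(V_+-V_-)V_+^{-1}(V_+-V_-)\}\le\tfrac12\|V_+-V_-\|_F^2.
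$$

Multiplying by $D$ and averaging over $\xi$ gives

$$
{\rm KL}\le C\varepsilon^42^{-2sM_*}D^{-1}\sum_{t,t'}\mathsf k_{tt'}^2, \tag{A.12}
$$

where the sum runs over the observations that are used.

*Step 4: case 2.* Take $D=\min(d-2,T)$ and $\mathcal I=\{0,\dots,M_*\}$. Let $M_*$ be the least integer with $2^{(2s+1)M_*}\ge T^2\log T/D$. Then $M_*\asymp\log T$ and $2^{M_*}\le T$. Since $\sum_t\phi_l(\tau_t)\phi_{l'}(\tau_t)\le CT2^{-\max(l,l')}$,

$$
\sum_{t,t'}\mathsf k_{tt'}^2\le CT^22^{-M_*}\sum_{l,l'}2^{-|l-l'|}\le CT^22^{-M_*}\log T.
$$

Thus ${\rm KL}\le C\varepsilon^4$, and (a) holds for small $\varepsilon$.

The variable $\pm f(\tau)^\top g(\tau)$ has prior mean

$$
\varepsilon^2(M_*+1)2^{-sM_*}\asymp\rho_T\chi^{s/(2s+1)}.
$$

Each $Z_l^\top Z_{l'}$ has variance at most $2/D$, and the coefficients in (A.11) are summable. The standard deviation of $f(\tau)^\top g(\tau)$ is therefore $O(D^{-1/2})$. This is $o(\rho_T)$ because $\lambda_T\ge1$. In addition, $\Pr(\max_l\|Z_l\|>2)\le C\log T/D\to0$. So (b) holds with $\Delta$ equal to half the mean.

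*Step 5: case 3.* Take $D=d-2$ and $\mathcal I=\{0\}$. Let $M_*$ be the least integer with $2^{(2s+1)M_*}\ge nT/D$. Only $n$ dates enter (A.12), so $\sum\mathsf k_{tt'}^2\le CnT2^{-M_*}$ and ${\rm KL}\le C\varepsilon^4$.

Here $\pm f(\tau)^\top g(\tau)=\varepsilon^22^{-sM_*}\|Z_0\|^2$, and $\Pr(|\|Z_0\|^2-1|>1/2)\le8/D<0.1$. So (b) holds with $\Delta\asymp(d/(nT))^{s/(2s+1)}$.

*Step 6: case 1.* Take $D=1$, $\mathcal I=\{0\}$ and the nonrandom value $Z_0=1$. Let $M_*$ be the least integer with $2^{(2s+1)M_*}\ge T$. Given $\xi$, the two laws differ by a Gaussian mean shift, so

$$
{\rm KL}\le2\varepsilon^22^{-2sM_*}\sum_t\phi_{M_*}(\tau_t)^2\le C\varepsilon^2.
$$

Condition (b) holds with $\Delta=\varepsilon^22^{-sM_*}\asymp\rho_T$. ∎

**Proof of Corollary 2.1.** If $\lambda_T$ is bounded, apply Theorem 2.1(1) with $h=T^{-1/(2s+1)}$ and $c_0$ large enough. If it is unbounded, apply Theorem 2.2(2) along a subsequence on which $\lambda_T\to\infty$. The last claim is Theorem 2.2(1). ∎

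**Proof of Corollary 3.1.** The leading terms at the $n$ dates are martingale sums with respect to the same filtration, over windows that are eventually disjoint. Step 5 of the proof of Theorem 2.1 therefore applies to their linear combinations. Hence the vector of studentized errors converges to $N(0,I_n)$.

Under $\mathbb H_0$, $\mathcal W_T$ is the squared distance of this vector from the line spanned by $(1/\widehat{\rm se}(\tau^{(i)}))_{i\le n}$. Every subsequence has a further subsequence on which each $\sqrt{Th}\,\widehat{\rm se}(\tau^{(i)})$ converges in probability to a positive constant. This gives the $\chi^2_{n-1}$ limit.

The power statement follows from Theorem 2.1 and the inequality

$$
\mathcal W_T\ge\frac{(\hat\theta(\tau^{(i)})-\hat\theta(\tau^{(j)}))^2}{\widehat{\rm se}^2(\tau^{(i)})+\widehat{\rm se}^2(\tau^{(j)})}.\qquad∎
$$

## Appendix B

### B.1 Preliminary Lemmas

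Assumptions 1–3 hold throughout. Except in Lemma B.1(1), we also assume $d\le T$. Lemmas B.2–B.5 concern the truncated $w_t$.

**Lemma B.1.** *There is $\varrho\in(0,1)$, depending only on $p,s,L$, such that the following hold for both the original and the truncated $w_t$.*

1. *$\|U_j^{(k)}(u)\|\le C\gamma_j$ and $\|\Gamma^{(k)}(u)\|\le C$ for $k\le s$, and $\Gamma(u)\succeq cI$.*
2. *$\|U_{t,j}-U_j(\tau_t)\|\le C(\gamma_j/T+\bar\gamma_j)$ and $\|U_{t+1,j}-U_{t,j}\|\le C(\gamma_j+\bar\gamma_j)/T$.*
3. *$\|Ew_t\|\le CT^{-1/2}$ and $\|Ew_tw_t^\top-\Gamma(\tau_t)\|\le CT^{-1/2}$.*

**Lemma B.2.** *Let $u$ be a fixed vector, and let each $\zeta_t$ be a square-integrable scalar affine function of the shocks. Then*

$$
\operatorname{Var}\Big(\sum_t(u^\top w_t)\zeta_t\Big)\le C\|u\|^2\sum_tE\zeta_t^2.
$$

*The same bound holds with $\tilde w_t$ in place of $w_t$.*

**Lemma B.3.** *Uniformly in $k\le k_T$, $i\le k$ and $0\le l\le M$,*

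$$
\max_t|\kappa_t^{k,i,l}|\le\frac{Ck}{Th_l},\qquad\sum_t|\kappa_t^{k,i,l}|\le C,\qquad\|E\hat\Gamma_{k,i,l}-\Gamma\|\le Ch_l^s.
$$

*In addition, $\sum_t\kappa_t^2\asymp1/(Th)$.*

**Lemma B.4.** *If $d/(TH)\to0$, then $\|\hat\Gamma_0-\Gamma\|\to_P0$.*

**Lemma B.5.** *Suppose that $\hat\Gamma_0$ lies in the neighbourhood of Proposition 2.1. Let $1\le i_1<\dots<i_q\le k\le k_T$ and $0\le n\le M$. Let the vectors $u,v$ and the matrices $Y_1,\dots,Y_{q-1}$ be functions of $\hat\Gamma_0$ with norm at most one. Then, with $\nu=C\lambda_T/c_0$,*

$$
E_0\Big(\sum_{l_1+\dots+l_q\le n}u^\top\Xi_{k,i_1,l_1}Y_1\Xi_{k,i_2,l_2}\cdots Y_{q-1}\Xi_{k,i_q,l_q}v\Big)^2\le\frac{Ce^{2k}\nu^{q-1}}{Th}.
$$

### B.2 Proofs of the Preliminary Lemmas

**Proof of Lemma B.1.** Polynomial factors in $j$ are absorbed by enlarging $\varrho$. Coefficients $B_j$ and $B_{t,j}$ with $j<0$ are zero.

(1) The $k$th derivative of $\Phi^j$ is a sum of at most $j^k$ products. Each has at most $k$ differentiated factors, and at most $k+1$ powers of $\Phi$ whose exponents add up to at least $j-k$. Assumption 1 thus gives $\|B_j^{(k)}\|\le C\gamma_j$. Since $U_j$ stacks $B_j,\dots,B_{j-p}$ and $\Gamma=\sum_jU_jU_j^\top$, the upper bounds follow.

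The square matrix $[U_0,\dots,U_p]$ is block triangular, has bounded blocks, and has $\omega$ on its diagonal. Its inverse is therefore bounded, which gives $\Gamma(u)\succeq cI$.

(2) Choose $k_0$ with $Le^{-k_0/L}\le1/4$. A product of $k_0$ consecutive matrices $\Phi(\tau_t)$ differs from a frozen power by at most $C/T$, so its norm is at most $1/2$. Products of consecutive matrices therefore decay geometrically.

Let $\Psi_{t,j}=J\Phi(\tau_t)\cdots\Phi(\tau_{t-j+1})J^\top$. Replacing one factor at a time, as in Proposition 2.1 of Yan, Gao and Peng (2021), gives $\|\Psi_{t,j}-\Psi_j(\tau_t)\|\le C\gamma_j/T$.

The coefficient of $\epsilon_{t-j}$ in $x_t$ is $B_{t,j}=\Psi_{t,j}\omega(\tau_{t-j})$. Let $V_{t,j}$ stack $B_{t,j},\dots,B_{t-p,j-p}$. Then $\|V_{t,j}-U_j(\tau_t)\|\le C\gamma_j/T$, and hence $\|V_{t+1,j}-V_{t,j}\|\le C\gamma_j/T$. Both claims now follow from

$$
U_{t,j}=V_{t,j}-\frac1{2m+1}\sum_{|i|\le m}V_{t+i,j+i}.
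$$

They survive truncation because $\gamma_j\le\bar\gamma_j$ for $j>2m$.

(3) We have $Ex_t=\sum_j\Psi_{t,j}a(\tau_{t-j})$. With $\mu=(I-\sum_iA_i)^{-1}a$, the bounds above give $\|Ex_t-\mu(\tau_t)\|\le C\sqrt d/T$. Assumption 1 gives $\|\mu^{(2)}\|\le C\sqrt d$. The symmetric detrending filter removes linear functions, so

$$
\|Ew_t\|\le C\sqrt d\,(m^2/T^2+1/T)\le CT^{-1/2}.
$$

By parts 1 and 2,

$$
\|\operatorname{Var}(w_t)-\Gamma(\tau_t)\|\le C\sum_j(\gamma_j/T+\bar\gamma_j)(\gamma_j+\bar\gamma_j)\le C/m.\qquad∎
$$

**Proof of Lemma B.2.** Collect all scalar shocks in a vector $\epsilon$. Write $(u^\top w_t)_t=\mathsf a+\mathsf A\epsilon$ and $(\zeta_t)_t=\mathsf b+\mathsf B\epsilon$. Lemma B.1(3) gives $\|\mathsf a\|\le C\|u\|$.

Split $\mathsf A$ according to the lag $j$. For a fixed $j$, different rows involve disjoint sets of shocks. Hence $\|\mathsf A\|\le\sum_j\max_t\|U_{t,j}^\top u\|\le C\|u\|$.

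Independence and bounded fourth moments give $\operatorname{Var}(\epsilon^\top\mathsf M\epsilon)\le C\|\mathsf M\|_F^2$. The variance in the lemma is therefore at most

$$
C\big(\|\mathsf A^\top\mathsf B\|_F^2+\|\mathsf A^\top\mathsf b\|^2+\|\mathsf B^\top\mathsf a\|^2\big)\le C\|u\|^2\big(\|\mathsf B\|_F^2+\|\mathsf b\|^2\big).
$$

The last bracket equals $\sum_tE\zeta_t^2$. The argument for $\tilde w_t$ is the same. ∎

**Proof of Lemma B.3.** Put $n_{1,l}=Th_l$, and $n_{k,l}=Th_l/(2k)$ for $k\ge2$. For $k\ge2$, a fold has period $6km$ and density $1/(2k)$. Let $\varphi$ be a fixed Lipschitz function supported on $[-1,1]$. Comparing sums with integrals over each period gives

$$
\frac1{n_{k,l}}\sum_{t\in\mathcal T_{k,i}}\varphi(u_t)=\int\varphi+O\Big(\frac{km}{Th_l}\Big),
$$

and this also holds for $k=1$. The error tends to zero uniformly, because $Th\ge T^{3/4}$.

The normalized design matrix thus converges uniformly to the positive definite matrix $\int K\pi\pi^\top$. Hence $|\kappa_t^{k,i,l}|\le CK(u_t)/n_{k,l}$ on the fold, which proves the first two bounds.

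The weights reproduce polynomials of degree below $s$. Taylor's theorem and Lemma B.1 bound the bias by $C(h_l^s+T^{-1/2})$, and $T^{-1/2}\le h^s$ by Assumption 3.

The upper bound on $\sum_t\kappa_t^2$ follows from the first two bounds. The lower bound follows from $\sum_t\kappa_t=1$ and the Cauchy–Schwarz inequality. ∎

**Proof of Lemma B.4.** We use Theorem 1.1 of Srivastava and Vershynin (2013). Let $Z_1,\dots,Z_n\in\mathbb R^D$ be independent, with $EZ_iZ_i^\top=I$. Suppose that, for some $C_1,\eta>0$,

$$
\Pr(\|PZ_i\|^2>x)\le C_1x^{-1-\eta}
$$

for every orthogonal projection $P$ and every $x>C_1\operatorname{rank}P$. Then, for $\varepsilon\in(0,1)$ and $n\ge C_2\varepsilon^{-2-2/\eta}D$, we have $E\|n^{-1}\sum_iZ_iZ_i^\top-I\|\le\varepsilon$. Here $C_2$ depends only on $C_1$ and $\eta$.

If the coordinates of $Z$ are as in Assumption 2, Lemma B.26 of Bai and Silverstein (2010) gives

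$$
E\big|\|PZ\|^2-\operatorname{rank}P\big|^{\delta/2}\le C(\operatorname{rank}P)^{\delta/4}.
$$

By Markov's inequality, the tail condition then holds with $\eta=\delta/4-1$.

Let $n=|\mathcal T_0|\asymp TH$, and let $\mathsf E_j$ have columns $\epsilon_{t-j}/\sqrt n$ for $t\in\mathcal T_0$. We claim that

$$
\sup_{i,j}E\|\mathsf E_i\mathsf E_j^\top-1\{i=j\}I\|\to0. \tag{B.1}
$$

For $i=j$, this is the cited theorem. For $i\ne j$, split the dates by the parity of $\lfloor t/|i-j|\rfloor$. Within each class, the vectors $Z_t=(\epsilon_{t-i}^\top,\epsilon_{t-j}^\top)^\top$ are i.i.d., and $\sum\epsilon_{t-i}\epsilon_{t-j}^\top$ is a block of $\sum(Z_tZ_t^\top-I)$. By Jensen's inequality, extending the latter sum to $n$ independent terms does not decrease its expected norm. The cited theorem in dimension $2d$ then gives (B.1).

Let $\mathsf W$ have columns $w_t/\sqrt n$, so that $\hat\Gamma_0=\mathsf W\mathsf W^\top$. Let $t_0=\min\mathcal T_0$, and let $\mathsf D_t$ be the diagonal projection onto the dates after $t$. Then

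$$
\mathsf W=E\mathsf W+\sum_jU_{t_0,j}\mathsf E_j+\sum_j\sum_{t\in\mathcal T_0}(U_{t+1,j}-U_{t,j})\mathsf E_j\mathsf D_t.
$$

By Lemma B.1, the first term has norm $O(T^{-1/2})$, and the third has expected norm $O(n/T)=O(H)$. Call the second term $\mathsf W_0$. Since $\sum_j\|U_{t_0,j}\|\le C$, (B.1) gives $E\|\mathsf W_0\mathsf W_0^\top-\operatorname{Var}(w_{t_0})\|\to0$. Finally, $\|\operatorname{Var}(w_{t_0})-\Gamma\|\le C(H+T^{-1/2})\to0$. ∎

**Proof of Lemma B.5.** Fix a fold, and let $\Delta_t^l=\kappa_t^{k,i,l}-\kappa_t^{k,i,l-1}$, with $\kappa_t^{k,i,-1}=0$. Then

$$
\Xi_{k,i,l}=-R\Lambda\Big(\sum_t\Delta_t^l(w_tw_t^\top-Ew_tw_t^\top)\Big).
$$

Apply the maximum bound of Lemma B.3 at the coarser level and the sum bound at the finer level. This gives

$$
\sum_t|\Delta_t^l\Delta_t^{l'}|\le\frac{Ck}{TH}2^{\min(l,l')}=\frac{Ck}{TH}2^{(l+l')/2}2^{-|l-l'|/2}.
$$

The matrix $(2^{-|l-l'|/2})$ has bounded spectral norm. Therefore, for any vectors $v_l$,

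$$
\sum_t\Big\|\sum_l\Delta_t^lv_l\Big\|^2\le\frac{Ck}{TH}\sum_l2^l\|v_l\|^2.
$$

For each term of $\Lambda$, apply Lemma B.2 with the vector $P_\iota^\top R^\top u$ and with $\zeta_t=w_t^\top Q_\iota\sum_l\Delta_t^lv_l$. For $\|u\|\le1$, we obtain

$$
E_0\Big(u^\top\sum_l\Xi_{k,i,l}v_l\Big)^2\le\frac{Ck}{TH}\sum_l2^l\|v_l\|^2. \tag{B.2}
$$

Summing over the at most $Cd$ basis vectors $u$ gives

$$
E_0\Big\|\sum_l\Xi_{k,i,l}v_l\Big\|^2\le\frac{Ckd}{TH}\sum_l2^l\|v_l\|^2. \tag{B.3}
$$

The sum in the lemma equals $u^\top\sum_{l=0}^n\Xi_{k,i_1,l}Y_1v_l$. Here $v_l$ is the corresponding vector-valued sum over the remaining $q-1$ folds, with levels adding up to at most $n-l$. Given the pilot, these vectors are independent of fold $i_1$. We may therefore condition on them and apply (B.2), and then apply (B.3) to the remaining folds in turn. The second moment is at most

$$
\frac{Ck}{TH}\Big(\frac{Ckd}{TH}\Big)^{q-1}\sum_{l_1+\dots+l_q\le M}2^{l_1+\dots+l_q}.
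$$

The last sum is at most

$$
2^{M+1}\binom{M+q-1}{q-1}\le\frac{2^{M+1}(M+k)^{q-1}}{(q-1)!}.
$$

Now use $2^M/H=1/h$, $k\le e^k$ and $k^{q-1}/(q-1)!\le e^k$. The bound becomes

$$
\frac{Ce^{2k}}{Th}\Big(\frac{Cd(M+k)}{TH}\Big)^{q-1}.
$$

Since $M+k\le C\log T$ and $H>c_0(\log T)^{-1/s}/2$, the bracket is at most $C\lambda_T/c_0$. ∎

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Bernanke, B. S., Boivin, J. and Eliasz, P. (2005). Measuring the effects of monetary policy: a factor-augmented vector autoregressive (FAVAR) approach. *Quarterly Journal of Economics* 120, 387–422.

Bodelet, J., La Vecchia, D., Lederer, J. and Chén, O. Y. (2026). Local inference for high-dimensional time series. arXiv:2611.09676.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

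Chen, J., Li, D., Li, Y. and Linton, O. (2025). Estimating time-varying networks for high-dimensional time series. *Journal of Econometrics* 249.

Ding, X., Qiu, Z. and Chen, X. (2017). Sparse transition matrix estimation for high-dimensional and locally stationary vector autoregressive models. *Electronic Journal of Statistics* 11, 3871–3902.

Gao, J., Peng, B. and Yan, Y. (2024). Estimation, inference, and empirical analysis for time-varying VAR models. *Journal of Business & Economic Statistics* 42, 310–321.

Giannone, D., Lenza, M. and Primiceri, G. E. (2021). Economic predictions with big data: the illusion of sparsity. *Econometrica* 89, 2409–2437.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Helton, J. W., Mai, T. and Speicher, R. (2018). Applications of realizations (aka linearizations) to free probability. *Journal of Functional Analysis* 274, 1–79.

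Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Koop, G. and Korobilis, D. (2013). Large time-varying parameter VARs. *Journal of Econometrics* 177, 185–198.

Primiceri, G. E. (2005). Time varying structural vector autoregressions and monetary policy. *Review of Economic Studies* 72, 821–852.

Robins, J. M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* 45, 1951–1987.

Sims, C. A. (1992). Interpreting the macroeconomic time series facts: the effects of monetary policy. *European Economic Review* 36, 975–1000.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4, 240–243.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability* 41, 3081–3111.

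Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yan, Y., Gao, J. and Peng, B. (2021). On time-varying VAR models: estimation, testing and impulse response analysis. arXiv:2111.00450.
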